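# Exact Tracking and the Sharp Noise Limit for the Heat Equation using Anti-Collocated Error Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output tracking is studied for the one-dimensional heat equation with Neumann control at one end, when the only measurement is the tracking error at the opposite, insulated end. The constant diffusivity and the length are unknown within known bounds. The reference is Gevrey of order less than two, and the matched disturbance, including the flux demanded by the reference, has a known Lipschitz bound. Let the measurement noise have magnitude $\varepsilon$, and let the boundary flux error be required to stay ultimately below a fixed level. The least ultimate tracking error that causal control can guarantee on a bounded set of initial data is shown to be
$$\exp\Big(-\big((3\pi^2/16)^{1/3}+o(1)\big)\big(\ln\tfrac1\varepsilon\big)^{1/3}\big(\ln\ln\tfrac1\varepsilon\big)^{2/3}\Big),\qquad\varepsilon\to0.$$
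The lower bound covers nonlinear controllers that know both the plant and $\varepsilon$. The rate is attained by one infinite-dimensional, time-varying controller that knows neither and generates a continuous signal. Without noise, the same controller makes the whole temperature profile coincide with the reference profile after a prescribed time, from every initial condition.

## I. INTRODUCTION

In many diffusion processes, the quantity to be regulated is located away from the actuator. The basic model is a rod that is heated at one end and whose temperature is to be prescribed at the other.

For a known and undisturbed rod, flatness solves the motion planning problem [2]. Gutiérrez-Oribio, Orlov, Stefanou and Plestan [1] combine the planned motion with a discontinuous integral feedback of the temperature at the actuator, in order to reject Lipschitz disturbances. For uncertain plant parameters they state an input-to-state bound, and they leave open how exponential tracking can be recovered.

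A natural remedy is to feed back the tracking error itself. Error-based regulators are available when the reference and the disturbance come from a known exosystem [3], [4]. General disturbances have been treated by sliding modes [5], [6] and by active disturbance rejection [7], [8], and general references by funnel control [9]. These designs use a sensor at the actuator or one that overlaps it. Finite-time stabilization by full state feedback, for a known undisturbed plant, is obtained in [10].

With the sensor at the far end, the relative degree is infinite, and recovering the disturbance is the severely ill-posed sideways heat problem [11]. For finite relative degree, higher-order sliding modes are exact without noise, and have output accuracy $O(\varepsilon)$ under noise of magnitude $\varepsilon$, with bounded control [12]. The question is what survives of these two properties for the heat equation.

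This paper answers it. Set
$$\Lambda(\varepsilon)=\Big(\frac{3\pi^2}{16}\Big)^{1/3}\Big(\ln\frac1\varepsilon\Big)^{1/3}\Big(\ln\ln\frac1\varepsilon\Big)^{2/3}.$$
For constant parameters within known bounds and a known Lipschitz bound on the disturbance, one controller is shown to track exactly after a prescribed time when there is no noise (Theorem 1). Under small noise of unknown magnitude, it has ultimate accuracy $e^{-(1-o(1))\Lambda(\varepsilon)}$ (Theorem 2). No controller with a fixed ultimate bound on the flux improves the constant in $\Lambda$ (Theorem 3). Thus exactness survives, whereas every accuracy of the form $O(\varepsilon^\gamma)$, $\gamma>0$, is impossible. The tracking problem left open in [1] is thereby solved when the sensor measures the tracking error instead of the temperature at the actuator.

Several known ideas are used. Testing the plant against flatness-based kernels is a modulating function method [13]. The use of Poisson integrals to quantify sensitivity trade-offs is classical [14]. Sums of saturations appear in [15], and adaptation by comparing successive resolutions goes back to [16]. The goal of being both exact and optimal for an unknown noise level is borrowed from differentiator design [17]. The main new step is a Laurent splitting of a product of two outer functions, whose size on one circle determines both the upper and the lower bound.

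The problem is stated in Section II. Section III derives a flatness identity and constructs the filters. The controller is designed and analysed in Section IV, and its optimality is proved in Section V. Section VI concludes the paper.

**Notation:** Signals on $[0,\infty)$ are extended by zero to $t<0$, and $\|w\|_a=\limsup_{t\to\infty}|w(t)|$. The Fourier transform is $\mathcal F$. A transfer function $X(s)$ also denotes convolution with its kernel $X^\vee$. The norm $\|X\|$ is the total variation of that kernel, so $\|Xw\|_a\le\|X\|\|w\|_a$ for bounded $w$. The operators $X(\pm\partial)$ are the Fourier multipliers $X(\pm i\omega)$. The projection onto $[-c,c]$ is $\operatorname{sat}_c$. A *cutoff* is a compactly supported function of Gevrey order $3/2$; its Fourier transform is $O(e^{-c|\omega|^{2/3}})$. Positive constants $C,c$ may change from line to line. They never depend on $\varepsilon$, on a summation index, or on the parameters $N,A$ below, and they are uniform over the admissible plants.

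## II. PROBLEM STATEMENT

The plant of [1] is
$$u_t=du_{xx},\qquad u_x(0,t)=0,\qquad u_x(D,t)=q(t)+\varphi(t),\tag{1}$$
with control $q$, disturbance $\varphi$ and $u(\cdot,0)\in H^1(0,D)$. Solutions are mild. The pair $\theta=(d,D)$ is an unknown point of a known rectangle $\Theta=[d_m,d_M]\times[D_m,D_M]\subset(0,\infty)^2$.

The reference satisfies $\sup_t|r^{(l)}(t)|\le C_r^l\,l!^\alpha$ for all $l\ge1$, with some $C_r$ and $\alpha<2$. The reference profile and flux of the true plant are then [2]
$$\bar u=\sum_{l\ge0}r^{(l)}(t)\frac{x^{2l}}{d^l(2l)!},\qquad \bar q=\bar u_x(D,t).$$
Neither is available to the controller. With $\psi=\varphi-\bar q$, the deviation $\tilde u=u-\bar u$ obeys
$$\tilde u_t=d\tilde u_{xx},\qquad\tilde u_x(0,t)=0,\qquad\tilde u_x(D,t)=v:=q+\psi .\tag{2}$$
The signal $v$ is called the flux error. It is assumed that $\psi$ is Lipschitz, with
$$|\dot\psi|\le L\tag{3}$$
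for a known $L>0$. Such a bound can be computed from $\Theta$, $C_r$, $\alpha$ and a bound on $\dot\varphi$. The only measurement is
$$y=e+n,\qquad e(t)=u(0,t)-r(t),\qquad|n(t)|\le\varepsilon,\tag{4}$$
where the noise $n$ is continuous. When uniformity in the initial data is claimed, it refers to
$$\|\tilde u(\cdot,0)\|_{H^1}+|\psi(0)|\le R.\tag{5}$$

The following definition covers nonlinear, adaptive and sampled laws, as well as set-valued laws of sliding-mode type.

**Definition 1.** A *controller* is a family of allowed pairs $(y,q)$ of bounded measurable functions on intervals $[0,t]$, closed under restriction. A pair on $[0,\infty)$ is allowed if all its restrictions are. A *closed-loop solution* is an allowed pair satisfying (2) and (4). For all admissible data, a solution must exist, and every solution on $[0,t]$ must extend to $[0,\infty)$.

The objective is to minimize the worst-case value of $\|e\|_a$ while keeping $\|v\|_a\le M$, for a given $M>0$. The constraint is placed on $v$ because $\psi$, and hence any successful $q$, may be unbounded.

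## III. FLATNESS AND FILTER CONSTRUCTION

### A. The flatness identity

Let $\ell=D/\sqrt d$, let $\ell_M$ be its maximum on $\Theta$, and put $\lambda_l=\pi^2l^2/\ell^2$ and $a(\omega)=\ell\sqrt{|\omega|/2}$. The transfer function from $v$ to $e$ is $1/P$, where
$$P(s)=\sqrt{s/d}\,\sinh(\ell\sqrt s)=\frac{\ell^2s}{D}\prod_{l\ge1}\Big(1+\frac s{\lambda_l}\Big).$$
Thus
$$e=e_0+g*v,\qquad e_0(t)=\sum_{l\ge0}\gamma_le^{-\lambda_lt},\qquad\sum_l|\gamma_l|\le C\|\tilde u(\cdot,0)\|_{H^1}.\tag{6}$$
The kernel $g$ is causal and bounded, and $g'=(s/P)^\vee$ is a Schwartz function.

Hats mark the quantities associated with a second point $\hat\theta\in\Theta$. Put $Q=\hat P/P$ and $\Delta=Q-1$. The product formula near $s=0$, and the formula $P=\frac12\sqrt{s/d}\,e^{\ell\sqrt s}(1-e^{-2\ell\sqrt s})$ elsewhere, give
$$|P(i\omega)|+|P'(i\omega)|\le C(1+|\omega|)e^{a},\qquad \Big|\frac s{P(s)}\Big|\le C(1+|s|)e^{-\ell\operatorname{Re}\sqrt s}\quad(\operatorname{Re}s\ge0).\tag{7}$$
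On $s=i\omega$ they also give
$$ce^{\hat a-a}\le|Q|\le Ce^{\hat a-a},\qquad\frac{|\Delta|}{1+|\omega|}+|\Delta'|\le C|\hat\theta-\theta|\,e^{|\hat a-a|}.\tag{8}$$
For the last bound, integrate along a segment in the coordinates $(d,\ell)$. The gradient of $\ln(P/s)$ in these coordinates is $O(1+|\omega|^{1/2})$, and its $s$-derivative is bounded.

Call $f\in L^1(\mathbb R)$ a *test function* if $\int(1+|\omega|)e^{\hat a}|\mathcal Ff|\,d\omega<\infty$. The weight is submultiplicative, so multiplication by a cutoff preserves this class. Define the residual
$$Z_{\hat\theta}(f)=\int_0^\infty\big[y\,\hat P(-\partial)f-qf\big]\,dt .$$

**Lemma 1.** For a test function $f$, the functions $\hat P(\pm\partial)f$ are continuous and supported in $\operatorname{supp}f$. If this support is a compact subset of $(0,\infty)$, then every locally bounded signal $w$ satisfies
$$\int(g*w)\,\hat P(-\partial)f=\int w\,Q(-\partial)f.\tag{9}$$
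If in addition $\hat\theta=\theta$, then
$$\int e\,P(-\partial)f=\int vf,\qquad Z_\theta(f)=\int\psi f+\int n\,P(-\partial)f.\tag{10}$$

*Proof.* Continuity follows from (7). The Taylor coefficients of $\hat P$ are $O(C^l/(2l)!)$. Hence, for a cutoff $\zeta$, the function $\hat P(\pm\partial)\zeta$ is a uniformly convergent series of derivatives of $\zeta$, and is supported in $\operatorname{supp}\zeta$. The support assertion follows by duality. The same argument applies to $\hat P/s$.

Integration by parts gives
$$\int g(t'-t)\,[\hat P(-\partial)f](t')\,dt'=\big[(s/P)(-\partial)\,(\hat P/s)(-\partial)f\big](t)=[Q(-\partial)f](t),$$
and this function vanishes to the right of $\operatorname{supp}f$. Fubini's theorem yields (9).

Finally, $\int e^{st}P(-\partial)f=P(s)\int e^{st}f$ holds on the imaginary axis, hence for all $s$. Since $P(-\lambda_l)=0$, the term $e_0$ contributes nothing, and (10) follows. ∎

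**Lemma 2.** Let $k=1/D_M$. Then $G=1/(P+k)$ is causal, $|G|+|G'|\le Ce^{-a}$ on the imaginary axis, and $\|G\|\le C$. Moreover,
$$e=G(v+ke)+(1-kG)e_0,\tag{11}$$
where the last term is bounded and tends to zero.

*Proof.* Suppose that $P(s)=-k$ with $\operatorname{Re}s\ge0$. The product formula gives $0<|\ell^2s|\le kD\le1$. Then $|\arg P(s)|\le\pi/2+\sum_l(\pi l)^{-2}<\pi$, a contradiction. The bounds and causality now follow from (7), compactness of $\Theta$ and the Paley–Wiener theorem. Equation (11) is a rearrangement of (6). Its last term tends to zero because $e_0$ converges and $kG(0)=1$. ∎

### B. Two outer functions

Let $N$ be large and let $\frac12\ln N\le A\le2\ln N$. Define
$$K=\Big(\frac{3\pi^2}{16}NA^2\Big)^{1/3},\qquad\rho=\frac{\pi NA}{2\ell^2},\qquad\omega_K=\frac{2K^2}{\ell^2},\qquad\omega_N=\frac{2N^2}{\ell^2}.\tag{12}$$
Thus $a(\omega_K)=K$ and $a(\omega_N)=N$. Up to powers of $A$, the frequencies $\omega_K,\rho,\omega_N$ have orders $N^{2/3},N,N^2$.

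Write $X\lesssim Y$ for $X\le CA^CY$, and put
$$\sigma=|\omega|/\rho,\qquad\sigma_-=\min(1,\sigma),\qquad[X]=|X(i\omega)|+\rho\,\Big|\frac{d}{d\omega}X(i\omega)\Big| .$$
Then $[XY]\le[X][Y]$. The Cauchy–Schwarz inequality with weight $1+\rho^2t^2$ and Plancherel's theorem show that
$$[X]\le B/(1+\sigma)\ \text{ for all }\omega\quad\Longrightarrow\quad\|X\|\le B.\tag{13}$$
A function that is holomorphic near the closed right half-plane, and is $O(1/|s|)$ there, has a causal kernel.

With $z=s+1$, define
$$\Phi(s)=\frac1\pi\int_{\mathbb R}\frac{z\,(a(\xi)-N)_+}{z^2+\xi^2}\,d\xi,\qquad\Psi(s)=\frac1\pi\int_{\mathbb R}\frac{z\,(K-a(\xi))_+}{z^2+\xi^2}\,d\xi .$$
Both functions are holomorphic for $\operatorname{Re}s>-1$ and near the annulus $\rho/2\le|s|\le2\rho$.

**Lemma 3.** The following hold as $N\to\infty$, uniformly in $A$ and $\theta$.

(i) On $s=i\omega$, $\operatorname{Re}\Phi=(a-N)_++O(1)$ and $\operatorname{Re}\Psi=(K-a)_++O(1)$. For $\operatorname{Re}s\ge0$, one has $0\le\operatorname{Re}\Phi\le\ell\operatorname{Re}\sqrt s+\ell$ and $0\le\operatorname{Re}\Psi\le K$.

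(ii) On the annulus, $\Phi+\Psi=\frac A2\big(\frac s\rho+\frac\rho s\big)+o(1)$.

(iii) On $s=i\omega$, $\rho|\Phi'|\lesssim1+\sigma^2$ and $\rho|\Psi'|\lesssim\sigma^{-2}+\sigma^{-4}$. Also $|\Psi|\le A/\sigma$ for $\sigma\ge1$.

*Proof.* The real parts are the Poisson integrals at $z$ of the weights $(a-N)_+$ and $(K-a)_+$. These weights are $\frac12$-Hölder with constant $\ell$, and the Poisson integral of $a$ is $\ell\operatorname{Re}\sqrt z$. This proves (i).

Direct integration gives
$$\tau:=\frac1\pi\int\frac{(a-N)_+}{\xi^2}\,d\xi=\frac{\ell^2}{\pi N},\qquad b:=\frac1\pi\int(K-a)_+\,d\xi=\frac{4K^3}{3\pi\ell^2}.$$
By (12), $\tau\rho=b/\rho=A/2$. On the annulus,
$$\Phi=\tau z\big(1+O(\rho^2/\omega_N^2)\big),\qquad \Psi=(b/z)\big(1+O(\omega_K^2/\rho^2)\big),$$
which proves (ii).

Each derivative is bounded by $1/\pi$ times the integral of its weight against $|z-i\xi|^{-2}$. Hence $|\Phi'|\le4\tau$ for $|\omega|\le\omega_N/2$, and $|\Psi'|\le4b/\omega^2$ for $|\omega|\ge2\omega_K$. In the latter range, similarly, $|\Psi|\le2b/|\omega|$.

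Since $\operatorname{Re}z=1$, the same integrals also give $|\Phi'|\le\operatorname{Re}\Phi$ and $|\Psi'|\le\operatorname{Re}\Psi$. For $|\omega|\ge\omega_N/2$ one has $\rho\lesssim\sigma$, so $\rho|\Phi'|\le C\rho^{3/2}\sigma^{1/2}\lesssim\sigma^2$. For $|\omega|\le2\omega_K$ one has $\sigma\lesssim N^{-1/3}$, so $\rho|\Psi'|\le\rho K\lesssim\sigma^{-4}$. This proves (iii). ∎

Set
$$V(s)=\Big(\frac{\rho s}{(s+\rho)^2}\Big)^{20},\qquad\text{so that}\qquad[V]\le C\sigma_-^{19}(1+\sigma)^{-20}.\tag{14}$$

**Lemma 4.** For large $N$, there are real causal filters $S,T$, holomorphic for $\operatorname{Re}s>-1$, with $S+T=1$ and
$$[S]\lesssim e^A\sigma_-^{15}e^{-(K-a)_+},\qquad[T]\lesssim e^A(1+\sigma)^{-15}e^{-(a-N)_+}.\tag{15}$$
Moreover, $T=O(|s|^{-20})$ in the closed right half-plane.

*Proof.* Let $W=Ve^{-\Phi-\Psi}$. By Lemma 3 and (14),
$$[W]\lesssim\sigma_-^{15}(1+\sigma)^{-15}e^{-(K-a)_+-(a-N)_+}.$$
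The function $1/W$ is holomorphic on the annulus. Split its Laurent series as $F_++F_-$, where $F_+$ contains the nonnegative powers. By Lemma 3(ii), $|1/W|\le Ce^A$ on the circles $|s|=\rho(1\pm1/A)$. Cauchy's formula on these circles gives
$$|F_+|+\rho|F_+'|\lesssim e^A\quad(|s|\le\rho),\qquad|F_-|+\rho|F_-'|\lesssim e^A\quad(|s|\ge\rho).$$
In $\operatorname{Re}s>-1$, define $S=WF_+$ for $|s|<2\rho$ and $S=1-WF_-$ for $|s|>\rho/2$. The two definitions agree on the overlap. Put $T=1-S$.

The bound for $S$ on $\sigma\le1$ and the bound for $T$ on $\sigma\ge1$ are immediate. The other two ranges follow from $S+T=1$ and $\omega_K<\rho<\omega_N$. Finally, $|W|\le|V|$ in the right half-plane, which gives the decay and the causality of $T$. ∎

**Remark 1.** The form of $\Lambda$ can be read off informally. Suppressing noise of size $e^{-N}$ costs the delay $\tau$. Attenuating the output to $e^{-K}$ costs a factor close to $e^{-b/s}$. Together they force a sensitivity peak $e^{2\sqrt{b\tau}}=e^A$ near the frequency $\rho$. A Lipschitz disturbance has amplitude at most about $1/N$ there, so bounded flux permits $A\approx\ln N$.

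## IV. TRACKING CONTROL DESIGN

Fix a settling time $t_f>0$ and put $t_*=t_f/5$. Fix a cutoff $\beta\ge0$, supported in $(0,t_*)$, with $\int\beta=1$.

### A. Parameter estimation

On $[0,t_*]$, the control is the continuous probe
$$p(t)=\sum_{m\ge1}m^{-2}\sin\Omega_mt,\qquad\Omega_m=2^m\pi/t_* .$$
Let $f_m=\frac d{dt}(\beta e^{-i\Omega_mt})$, let $\Theta_0=\Theta$, and let
$$\Theta_m=\{\theta'\in\Theta:\ |Z_{\theta'}(f_l)|\le L+1\text{ for }1\le l\le m\}.$$
These sets are compact and nested. From now on, $\hat\theta$ is the lexicographically first point of the intersection of those that are nonempty. It is determined at time $t_*$.

**Lemma 5.** If $n\equiv0$, then $\hat\theta=\theta$. Under (5), for all sufficiently small $\varepsilon>0$,
$$|\hat\theta-\theta|\le C\,\frac{(\ln\nu)^2}{\nu^2},\qquad\nu:=\ln\frac1\varepsilon,\tag{16}$$
where $C$ and the threshold for $\varepsilon$ may depend on $R$.

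*Proof.* By (7) and the decay of $\mathcal F\beta$, the contribution of $n$ to $Z_{\theta'}(f_m)$ is at most $C_1\varepsilon e^{\ell_M\sqrt{\Omega_m}}$, for every $\theta'\in\Theta$. Take $m$ such that this number is at most one. Since $|\int\psi f_l|\le L$, identity (10) gives $\theta\in\Theta_m$. Therefore $\hat\theta\in\Theta_m$.

Let $l\in\{m-1,m\}$ and $Q_l=Q(i\Omega_l)$. By (8),
$$|Q(i\xi)|\le C|Q_l|\,e^{\ell_M\sqrt{|\xi-\Omega_l|}}.\tag{17}$$
The flux $p$ has the periodic solution
$$\sum_jj^{-2}\operatorname{Im}\Big[\cosh\big(x\sqrt{i\Omega_j/d}\big)\,e^{i\Omega_jt}/P(i\Omega_j)\Big],$$
which is bounded in $H^1$ uniformly on $\Theta$. Let $e_p$ be its trace at $x=0$. On $[0,t_*]$, one has $e=e_1+g*\psi+e_p$, where $e_1$ is a free response as in (6). The three terms are paired with $\hat P(-\partial)f_l$ in turn.

1. The term $e_1$ gives $\sum_j\gamma_j\lambda_j\hat P(-\lambda_j)\int\beta e^{-\lambda_jt-i\Omega_lt}dt$. This is $O(1)$, because $\beta$ vanishes near $0$.
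2. By (9), the term $g*\psi$ gives $\int_0^{t_*}\psi h'$, where $h=Q(-\partial)(\beta e^{-i\Omega_lt})$. By (17), $\sup|h|\le C|Q_l|$. Integration by parts bounds this term by $C|Q_l|$.
3. For $e_p$, use $\int e^{i\xi t}\hat P(-\partial)f_l=-i\xi\hat P(i\xi)\,\mathcal F\beta(\Omega_l-\xi)$. The frequency $\xi=\Omega_l$ gives $-Q_l\Omega_l/(2l^2)$. Every other frequency $\xi=\pm\Omega_j$ satisfies $|\xi-\Omega_l|\ge|\xi|/2$, so by (17) their total is $O(|Q_l|)$.

In the same way, $\int pf_l=-\Omega_l/(2l^2)+O(1)$. The inequality $|Z_{\hat\theta}(f_l)|\le L+1$ therefore implies
$$|Q_l-1|\,\Omega_l/l^2\le C(1+|Q_l|).$$
For large $m$, this gives $|Q_l-1|\le Cm^2/\Omega_m$. On the other hand,
$$\ln|Q_l|=\tfrac12\ln(d/\hat d)+(\hat\ell-\ell)\sqrt{\Omega_l/2}+O(e^{-c\sqrt{\Omega_l}}).$$
Subtracting the equations for $l=m-1$ and $l=m$ bounds the second term by $Cm^2/\Omega_m$, and then also the first. Hence $|\hat\theta-\theta|\le Cm^2/\Omega_m$.

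Without noise, $m$ is arbitrary. Otherwise, the largest permitted $m$ has $\Omega_m$ comparable to $\nu^2$, and (16) follows. ∎

### B. The control law

For $j\ge1$, set
$$N_j=e^{\sqrt{j+j_0}},\qquad A_j=\ln N_j-\sqrt{\ln N_j},\qquad\mu_j=e^{-\frac12\sqrt{\ln N_j}},$$
so that $e^{A_j}=N_j\mu_j^2$. The integer $j_0$ depends only on $\Theta$ and is large enough for Section III-B to apply. Let $K_j,\rho_j,\Psi_j,S_j,T_j$ be the objects of that section, built from $N_j$, $A_j$ and the estimate $\hat\ell$. In estimates at level $j$, the symbols $\lesssim$, $\sigma$ and $[\cdot]$ refer to $A_j$ and $\rho_j$.

Let $T_0$ have kernel $\beta$, and put $S_0=1-T_0$. Define
$$H_1=1,\qquad H_{j+1}=\Big(\frac s{s+\rho_j}\Big)^5e^{-\Psi_j},\qquad E_j=\frac{S_{j-1}-S_j}{sH_j}.$$
These filters telescope:
$$\sum_{j=1}^JH_jE_j=\frac{S_0-S_J}s=\frac{T_J-T_0}s.\tag{18}$$

**Lemma 6.** The filters $H_j$, $E_j$, $S_j/s$, $s\hat PE_j$ and $\hat PT_j$ are causal, and
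$$[H_{j+1}]\lesssim e^{-(K_j-\hat a)_+},\qquad[E_j]\lesssim\mu_j^2(1+\sigma)^{-15}e^{-(\hat a-N_j)_+},\tag{19}$$
$$\|H_j\|\lesssim1,\qquad\|E_j\|+\|S_j/s\|\lesssim\mu_j^2,\qquad\|s\hat PE_j\|+\|\hat PT_j\|\le CN_j^Ce^{N_j}.\tag{20}$$

*Proof.* Lemma 3 gives the first bound in (19). It also gives $[H_{j+1}-1]\lesssim1/\sigma$ for $\sigma\ge1$, and
$$[1/H_{j+1}]\lesssim\sigma_-^{-10}e^{(K_j-\hat a)_+}.$$
Furthermore, $[1/s]=\rho_j^{-1}(\sigma^{-1}+\sigma^{-2})$. The sequences $N_j,A_j,K_j$ increase and $\rho_j/\rho_{j-1}$ is bounded, so brackets at consecutive levels are equivalent.

Let $j\ge2$. For $\sigma\le1$, apply (15) to $S_{j-1}-S_j$. For $\sigma\ge1$, apply it to the equal function $T_j-T_{j-1}$. This proves the second bound in (19). For $j=1$, it follows from (15), from $S_0(0)=0$ and from the decay of $T_0$ and $T_0'$.

The norms in (20) follow from (7), (13), (15) and (19). The functions $H_j-1$, $E_j$ and $S_j/s$ are holomorphic and $O(1/|s|)$ in the closed right half-plane, hence causal. Multiplication by $\hat P$ preserves the support of the kernels by Lemma 1. ∎

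Choose the saturation levels $c_j=L\|E_j\|+\mu_j$. Since $\mu_j=e^{-(j+j_0)^{1/4}/2}$, the series $\sum c_j$ and $\sum c_j\|H_j\|$ converge, uniformly in $\hat\theta$.

Let $\chi(t)=\int_{-\infty}^{t-t_*}\beta$, which is zero for $t\le t_*$ and one for $t\ge2t_*$. Define
$$w_0(t)=Z_{\hat\theta}\big(\beta(t-\cdot)\chi\big),\qquad w_j(t)=-Z_{\hat\theta}\big(\partial[E_j^\vee(t-\cdot)\chi]\big).$$
By (19), the arguments are test functions supported in $[t_*,t]$, and they vanish for $t\le t_*$. Only past data are therefore used. The control law is
$$q=q_a-w_0-\sum_{j\ge1}H_j\operatorname{sat}_{c_j}(w_j).\tag{21}$$

The auxiliary input $q_a$ uses two known facts about (2).

* Every $L^2$ state can be steered to zero in any positive time by a continuous flux that vanishes at both ends of the time interval [18].
* Under zero flux, $\|\tilde u(\cdot,t_*)\|_{L^2}\le C\|\tilde u(0,\cdot)\|_{L^2(0,t_*)}$. This is the dual of the first fact, after reflecting the rod. The map from trace to final state thus extends to a bounded operator on $L^2(0,t_*)$.

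On $[0,t_*]$, take $q_a=p$. On $[t_*,4t_*]$, take $q_a=0$. At time $4t_*$, apply the trace-to-state operator of the model $\hat\theta$ to $y|_{[3t_*,4t_*]}$. On $[4t_*,t_f]$, let $q_a$ be a flux as above that steers the resulting model state to zero. For $t\ge t_f$, take $q_a=-k\min(1,t-t_f)\,y$.

The design depends only on $\Theta$, $L$ and $t_f$.

### C. Noise-free tracking

**Theorem 1.** Under (3), the law (21) is a controller in the sense of Definition 1, and $q$ is continuous. If $n\equiv0$, then for every $\theta\in\Theta$ and every initial state in $H^1(0,D)$, every closed-loop solution satisfies
$$u(\cdot,t)=\bar u(\cdot,t),\qquad q(t)=\bar q(t)-\varphi(t)\qquad\text{for all }t\ge t_f .$$

*Proof.* The right-hand side of (21) is continuous in time, and $q=p$ on $[0,t_*]$. Suppose a solution is given on $[0,t_1]$ with $t_1\ge t_*$, and let $[t_1,t_2]$ lie within one stage of $q_a$. After substituting (6), equation (21) becomes
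$$q=q^0+\mathcal Vq+\mathcal K(q)\quad\text{in }C[t_1,t_2].$$
Here $q^0$ is known, $\mathcal V$ is a linear Volterra operator with continuous kernel, and $-\mathcal K$ is the sum in (21). Each $w_j$ is a compact affine function of $q$. The sum converges uniformly, so $\mathcal K$ is continuous and compact, with bounded range. Since $I-\mathcal V$ is invertible, Schauder's theorem gives an extension to $t_2$. Thus every solution extends to $[0,\infty)$.

Let $n\equiv0$. Lemma 5 gives $\hat\theta=\theta$, and (10) gives
$$w_0=T_0(\chi\psi),\qquad w_j=E_j(\chi\dot\psi).$$
Hence $|w_j|<c_j$, and no saturation is active. By (18) and (20), the sum in (21) equals $(S_0/s)(\chi\dot\psi)$. The kernel of $S_0/s$ is $1-\int_0^t\beta$ on $[0,t_*]$ and zero elsewhere. For $t\ge3t_*$, the sum is therefore $\psi-T_0\psi$, while $w_0=T_0\psi$. Thus $v=q_a$ for $t\ge3t_*$.

The flux error vanishes on $[3t_*,4t_*]$, so the state $\tilde u(\cdot,4t_*)$ is reconstructed exactly. It is steered to zero at $t_f$. From then on, $e$ solves a homogeneous linear Volterra equation. Hence $e$, $v$ and $\tilde u$ remain zero. ∎

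### D. Tracking under measurement noise

**Theorem 2.** Let $R,M>0$ and $0<\eta<1$. There is $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, for every $\theta\in\Theta$ and for all data satisfying (3)–(5), every solution of the loop (2), (21) obeys
$$\|e\|_a\le e^{-(1-\eta)\Lambda(\varepsilon)},\qquad\|v\|_a\le M .$$

*Proof.* It suffices to prove the bound with $3\eta$ in place of $\eta$, for small $\eta$. Write $w\approx w'$ if $w-w'$ is bounded and tends to zero as $t\to\infty$.

*Step 1: boundedness.* For $t\ge t_f+1$, identity (10) gives
$$w_0=T_0\psi+\hat PT_0n+(\hat P-P)T_0e .$$
The kernel of $(\hat P-P)T_0$ is supported in $[0,t_*]$ and has norm at most $C|\hat\theta-\theta|$. Also $|S_0\psi|\le Lt_*$ for these times, and the sum in (21) is bounded. Hence
$$|v(t)+ke(t)|\le C+C|\hat\theta-\theta|\sup_{[t-t_*,t]}|e|.$$
For small $\varepsilon$, Lemma 5 gives $C\|G\||\hat\theta-\theta|\le\frac12$. Taking suprema over $[0,t]$ in (11) shows that $e$ and $v$ are bounded. Taking upper limits then gives
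$$\|e\|_a+\|v\|_a\le C.\tag{22}$$

*Step 2: the inputs of the saturations.* For each fixed $j\ge1$,
$$w_j\approx E_j\dot\psi+s\hat PE_jn+sE_j\Delta v.\tag{23}$$
To see this, take a cutoff $\chi_0$ equal to $1-\chi$ on $[-1,\infty)$. By Lemma 1, deleting $\chi$ from the definition of $w_j$ changes it by the residual of $\partial[E_j^\vee(t-\cdot)\chi_0]$, up to sign. This function has a fixed compact support. Its Fourier transform tends to zero pointwise as $t\to\infty$, by the Riemann–Lebesgue lemma. By (19) and dominated convergence, it also tends to zero in $L^1$ with weight $(1+|\omega|)e^{\hat a}$. The residual therefore tends to zero, and
$$w_j\approx s\hat PE_jy-sE_jq .$$
Now insert $y=e_0+g*v+n$ and $q=v-\psi$. The filter $s\hat PE_j$ vanishes at $s=0$, so its response to $e_0$ tends to zero. Moreover, $sE_j\psi=E_j\dot\psi+\psi(0)E_j^\vee\approx E_j\dot\psi$. This proves (23). Similarly,
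$$w_0\approx T_0\psi+\hat PT_0n+T_0\Delta v .$$

*Step 3: the coarse levels leave saturation.* Let $J$ be the largest index with $N_J\le(1-\eta)\nu$. For $1\le j\le J$, (20) gives
$$\varepsilon\big(\|s\hat PE_j\|+\|\hat PT_j\|\big)\le C\nu^Ce^{-\eta\nu}.\tag{24}$$
By (16), for small $\varepsilon$,
$$|\hat a-a|\le\hat a/\nu\le1+(\hat a-N_j)_+ .$$
Hence (8) gives $[\Delta]\le C|\hat\theta-\theta|\rho_j(1+\sigma)e^{(\hat a-N_j)_+}$. Combining this with (13), (15), (16) and (19),
$$\|sE_j\Delta\|+\|T_j\Delta\|\le CA_j^C\mu_j^2\,\frac{N_j^2(\ln\nu)^2}{\nu^2}.\tag{25}$$

As $\varepsilon\to0$, the right-hand sides of (24) and (25) are $o(\mu_j)$, uniformly in $j\le J$. For (24), use $\mu_j\ge1/\nu$. For (25), the ratio to $\mu_j$ is at most $C(\ln\nu)^2/\nu$ when $N_j\le\sqrt\nu$, and at most $C(\ln\nu)^Ce^{-c\sqrt{\ln\nu}}$ otherwise.

It follows from (22) and (23) that $\|w_j\|_a<c_j$ for all $j\le J$. These saturations are eventually inactive. Summing (23) by means of (18) gives
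$$v+ke\approx\frac{S_J}s\dot\psi-(k+\hat PT_J)n-T_J\Delta v-\sum_{j>J}H_j\operatorname{sat}_{c_j}(w_j).\tag{26}$$

*Step 4: accuracy.* By (11), $e\approx G(v+ke)$ and $Gv\approx(1-kG)e$. Apply $G$ to (26). Since $\|T_J\Delta\|\to0$, the term $T_J\Delta Gv$ can be absorbed on the left. This gives
$$\|e\|_a\le2L\|GS_J/s\|+C\nu^Ce^{-\eta\nu}+2\sum_{j\ge J}c_{j+1}\|GH_{j+1}\|.$$
For small $\varepsilon$, one has $a\ge(1-\eta/2)\hat a$. Consequently,
$$e^{-a-(K_j-\hat a)_+}\le e^{-\eta\hat a/2}e^{-(1-\eta)K_j}.$$
Lemma 2, (13), (15) and (19) now give, for $j\ge J$,
$$\|GS_j/s\|+\|GH_{j+1}\|\le CN_j^2e^{-(1-\eta)K_j}\le e^{-(1-2\eta)K_J}.$$
Because $N_{j+1}/N_j\to1$ and $A_j/\ln N_j\to1$,
$$K_J=\big((1-\eta)^{1/3}+o(1)\big)\Lambda(\varepsilon).$$
Since $\Lambda(\varepsilon)=o(\nu)$, it follows that $\|e\|_a\le e^{-(1-3\eta)\Lambda(\varepsilon)}$ for small $\varepsilon$.

Finally, by (20), (22), (24), (25) and the convergence of $\sum c_j\|H_j\|$, every term on the right of (26) has $\|\cdot\|_a$ tending to zero with $\varepsilon$. Thus $\|v\|_a\to0$ uniformly. ∎

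**Remark 2.** In Theorem 1, $y$ vanishes after $t_f$ while $q$ follows an unknown signal. The infinite sum (21) is therefore an ideal law, comparable to the equivalent control of a sliding mode. If the sum is truncated, (21) becomes a Volterra equation with a Lipschitz nonlinearity, and $q$ is a single-valued causal function of $y$. The proof of Theorem 2 is unchanged as long as the first $J$ levels are kept.

## V. THE ACCURACY LIMIT

**Theorem 3.** Fix $\theta$ and $L,M,\eta>0$, and let $r=0$ and $u(\cdot,0)=0$. There is $\varepsilon_0>0$ with the following property. For $0<\varepsilon\le\varepsilon_0$ and any controller, possibly depending on $\theta$ and $\varepsilon$, there exist a disturbance with $\varphi(0)=0$, $|\varphi|\le1$ and $|\dot\varphi|\le L$, a continuous noise with $|n|\le\varepsilon$, and a closed-loop solution such that
$$\|q\|_a\ge M\qquad\text{or}\qquad\|e\|_a\ge e^{-(1+\eta)\Lambda(\varepsilon)}.$$

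*Proof.* Again it suffices to obtain $3\eta$ in place of $\eta$, for small $\eta$. Suppose that all such disturbances, noises and solutions have $\|q\|_a<M$ and $\|e\|_a<\delta$. A lower bound on $\delta$ is derived.

*Step 1: removal of the controller.* Call $f\in C_c^\infty(\mathbb R)$ *hidden* if $|f|\le1$ and $|f'|\le L$ on $\mathbb R$, and $|g*f|\le\varepsilon$ on $(-\infty,0]$. The claim is that every hidden $f$ admits a function $h$ with
$$h=0\ \text{ on }(-\infty,0],\qquad|h|\le2M,\qquad|g*(f+h)|\le2\delta\ \text{ on }\mathbb R.\tag{27}$$

A *history* consists of admissible $\varphi,n$ and a closed-loop solution on some $[0,t_0]$, with $\varphi(t_0)=n(t_0)=0$. There is a history all of whose continuations satisfy $|q|\le M$ and $|e|\le\delta$ after $t_0$. Otherwise, any history could be continued until one of these bounds is violated. Returning $\varphi$ and $n$ to zero would then give a new history, longer by at least one time unit. Iterating would produce a global solution with violations at arbitrarily late times, contrary to the assumption.

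Continue such a history with $\varphi=n=0$, obtaining a solution $(y^0,q^0)$. Choose $t_1>t_0$ so that $f(\cdot-t_1)$ is supported after $t_0$. As a second continuation, take $\varphi=f(\cdot-t_1)$. Take $n=-(g*f)(\cdot-t_1)$ up to time $t_1$, and keep it constant afterwards. On $[0,t_1]$, the pair $(y^0,q^0)$ is also a solution for these data. Extend it to a global solution $(y^1,q^1)$. Then $h=(q^1-q^0)(\cdot+t_1)$ satisfies (27).

*Step 2: a hidden disturbance.* Use Section III-B with the true $\ell$ and with
$$N=\frac{\ln(1/\varepsilon)}{1-\eta},\qquad A=(1+\eta)\ln N .$$
Let $\zeta_1$ and $\zeta_2$ be fixed smooth even functions of $\omega/\omega_N$ and $\omega/\omega_K$, respectively, with values in $[0,1]$, such that:

* $\zeta_1=1$ where $a\le(1-\eta)N$, and $\zeta_1=0$ where $a\ge N$;
* $\zeta_2=1$ where $a\le K$, and $\zeta_2=0$ where $a\ge(1+\eta)K$.

Define the real Schwartz functions
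$$f=c_0\rho^{-2}\,(Ve^\Phi\zeta_1)^\vee,\qquad\kappa=(Ve^\Psi\zeta_2)^\vee,\qquad\kappa_1=(PVe^\Psi\zeta_2)^\vee .$$
On the support of $\zeta_1$, one has $|e^\Phi|\le C$. Fourier inversion gives $|f|\le Cc_0/\rho$ and $|f'|\le Cc_0$. Fix $c_0>0$, independently of $\varepsilon$, so that $|f'|\le L/2$.

By (7) and Lemma 3(i), the function $Ve^\Phi/P$ is holomorphic and $O(|s|^{-2})$ in the closed right half-plane. Its kernel is therefore continuous and causal. For $t\le0$, only $Ve^\Phi(\zeta_1-1)/P$ contributes to $g*f$, and
$$|g*f(t)|\le C\rho^{-2}\int_{a\ge(1-\eta)N}|V|\,e^{-\min(a,N)}\,d\omega\le C\varepsilon/\rho .$$
For small $\varepsilon$, the function $f$ thus satisfies the three bounds of a hidden function with a margin.

Since $V(0)=0$, one has $f=f_1'$ with $f_1$ Schwartz, and $g*f=g'*f_1$. Truncating $f_1$ smoothly at large $|t|$ and differentiating gives hidden functions that converge uniformly to $f$.

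*Step 3: an upper bound for $\kappa*f(0)$.* The function $Ve^\Psi$ is causal. By Lemma 3 and (14),
$$[Ve^\Psi(1-\zeta_2)]\lesssim\frac1{1+\sigma},\qquad[PVe^\Psi\zeta_2]\le\frac{N^Ce^{(1+\eta)K}}{1+\sigma}.$$
Hence (13) gives
$$\|\kappa\|_{L^1(-\infty,0)}\lesssim1,\qquad\|\kappa_1\|_{L^1}\le N^Ce^{(1+\eta)K}.$$
Moreover, $\kappa=g*\kappa_1$. For a hidden function $\tilde f$ and its associated $h$, it follows that
$$\kappa*\tilde f=\kappa_1*g*(\tilde f+h)-\kappa*h .$$
Evaluate at zero, use (27), and let $\tilde f\to f$. This yields
$$|\kappa*f(0)|\le2\delta N^Ce^{(1+\eta)K}+CA^CM.\tag{28}$$

*Step 4: a lower bound for $\kappa*f(0)$.* Since $\zeta_1=1$ on the support of $\zeta_2$,
$$\kappa*f(0)=\frac{c_0}{2\pi\rho^2}\int_{\mathbb R}\big(V^2e^{\Phi+\Psi}\big)(i\omega)\,\zeta_2\,d\omega .$$
The function $V^2e^{\Phi+\Psi}$ is bounded by a constant for $\omega_K\le|\omega|\le\rho$. Replacing $\zeta_2$ by the indicator of $[-\rho,\rho]$ therefore changes the right-hand side by $O(1/\rho)$.

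Deform the resulting segment into the semicircle $s=\rho e^{i\vartheta}$, $|\vartheta|\le\pi/2$. There, $V^2=(2+2\cos\vartheta)^{-40}$, and Lemma 3(ii) gives $\Phi+\Psi=A\cos\vartheta+o(1)$ uniformly. Hence
$$\kappa*f(0)=\frac{c_0}{2\pi\rho}\int_{-\pi/2}^{\pi/2}\frac{e^{A\cos\vartheta}\,(e^{i\vartheta}+o(1))}{(2+2\cos\vartheta)^{40}}\,d\vartheta+O(1/\rho).$$
The integral concentrates at $\vartheta=0$. Taking real parts gives
$$\kappa*f(0)\ge\frac{c\,e^A}{\rho\sqrt A}\ge\frac{c\,N^\eta}{A^{3/2}} .$$
For small $\varepsilon$, this exceeds $CA^CM+2$, so (28) implies $\delta\ge N^{-C}e^{-(1+\eta)K}$. Finally, (12) gives
$$(1+\eta)K+C\ln N=\big((1+\eta)^{5/3}(1-\eta)^{-1/3}+o(1)\big)\Lambda(\varepsilon)<(1+3\eta)\Lambda(\varepsilon).$$
The value $\delta=e^{-(1+3\eta)\Lambda(\varepsilon)}$ is therefore impossible. ∎

**Corollary 1.** Fix $\Theta$ and $L,R,M>0$. Consider the controllers that guarantee $\|v\|_a\le M$ for all $\theta\in\Theta$, all data satisfying (3)–(5), and all closed-loop solutions. Let $\mathcal E(\varepsilon)$ be the infimum, over these controllers, of the worst-case value of $\|e\|_a$. Then
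$$\lim_{\varepsilon\to0}\frac{\ln(1/\mathcal E(\varepsilon))}{(\ln\frac1\varepsilon)^{1/3}(\ln\ln\frac1\varepsilon)^{2/3}}=\Big(\frac{3\pi^2}{16}\Big)^{1/3}.$$

*Proof.* Theorem 2 bounds $\mathcal E$ from above. For the data of Theorem 3, the bound $\|v\|_a\le M$ implies $\|q\|_a\le M+1$. That theorem, applied with $M+2$, bounds $\mathcal E$ from below. ∎

## VI. CONCLUSIONS

Tracking from the anti-collocated error alone has been analysed for a rod with unknown constant parameters and a disturbance of known Lipschitz bound. Without noise, the tracking can be made exact after any prescribed time. With noise and a fixed ultimate bound on the flux error, the logarithm of the best accuracy is asymptotic to $-\Lambda(\varepsilon)$. The leading constant does not depend on the diffusivity, the length, the disturbance rate or the flux bound. It is also the same whether or not the plant and the noise level are known.

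The noise results are asymptotic in both time and $\varepsilon$. The control law is infinite-dimensional, its constants have not been optimized, and no uniform bound on its transient is claimed. Finite-dimensional realizations and rods with unknown space-dependent coefficients are not treated here.

## REFERENCES

[1] D. Gutiérrez-Oribio, Y. Orlov, I. Stefanou and F. Plestan, "Motion planning and robust tracking for the heat equation using boundary control," arXiv:2204.12144, 2022.

[2] B. Laroche, P. Martin and P. Rouchon, "Motion planning for the heat equation," *Int. J. Robust Nonlinear Control*, vol. 10, 2000.

[3] B.-Z. Guo and T. Meng, "Robust error based non-collocated output tracking control for a heat equation," *Automatica*, vol. 114, 2020.

[4] B. Li, E. Fridman and G. Weiss, "Output regulation for linear parabolic systems using finite-dimensional tracking-error-based control," arXiv:2607.23032, 2026.

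[5] A. Pisano and Y. Orlov, "Boundary second-order sliding-mode control of an uncertain heat process with unbounded matched perturbation," *Automatica*, vol. 48, 2012.

[6] A. Polyakov, "Discontinuous integro-differential equations and sliding mode control," arXiv:2505.10116, 2025.

[7] H. Feng and B.-Z. Guo, "New unknown input observer and output feedback stabilization for uncertain heat equation," *Automatica*, vol. 86, 2017.

[8] J.-P. Humaloja and L. Paunonen, "Active disturbance rejection for boundary control systems," arXiv:2607.19144, 2026.

[9] T. Reis and T. Selig, "Funnel control for the boundary controlled heat equation," *SIAM J. Control Optim.*, vol. 53, 2015.

[10] J.-M. Coron and H.-M. Nguyen, "Null controllability and finite time stabilization for the heat equations with variable coefficients in space in one dimension via backstepping approach," *Arch. Ration. Mech. Anal.*, vol. 225, 2017.

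[11] A. Carasso, "Determining surface temperatures from interior observations," *SIAM J. Appl. Math.*, vol. 42, 1982.

[12] A. Levant, "Higher-order sliding modes, differentiation and output-feedback control," *Int. J. Control*, vol. 76, 2003.

[13] F. Fischer and J. Deutscher, "Flatness-based algebraic fault diagnosis for distributed-parameter systems," *Automatica*, vol. 117, 2020.

[14] J. S. Freudenberg and D. P. Looze, "Right half plane poles and zeros and design tradeoffs in feedback systems," *IEEE Trans. Automat. Control*, vol. 30, 1985.

[15] H. J. Sussmann, E. D. Sontag and Y. Yang, "A general result on the stabilization of linear systems using bounded controls," *IEEE Trans. Automat. Control*, vol. 39, 1994.

[16] O. V. Lepskii, "On a problem of adaptive estimation in Gaussian white noise," *Theory Probab. Appl.*, vol. 35, 1990.

[17] R. Seeber and H. Haimovich, "Optimal robust exact differentiation via linear adaptive techniques," *Automatica*, vol. 148, 2023.

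[18] P. Martin, L. Rosier and P. Rouchon, "Null controllability of the heat equation using flatness," *Automatica*, vol. 50, 2014.
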